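# Acknowledgments versus Coding in Distributed Computing over Packet Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—When $n$ workers share $\Theta(n)$ inner products and all delays are exponential, maximum distance separable (MDS) coding is known to speed up matrix-vector multiplication over packet erasure channels by a factor $\Theta(\log n)$. This gain is measured against one uncoded scheme. In this paper, we measure it against the best one. Workers may store replicated rows, and the master answers each received packet, instantly and without error, with one of $q$ symbols of its choice. The case $q=2$ is the usual acknowledgment bit, which the master may withhold. For fixed $q$, erasure probability $\epsilon$ and packet rate $\mu_2$, we prove that the minimum expected uncoded run-time is
$$\frac{\ln\ln n+\ln\ln\ln n+\cdots-\log^* n\cdot\ln\log^* n+O(\log^* n)}{(q-1)(1-\epsilon)\mu_2}.$$
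The coding gain therefore falls to $\Theta(\log\log n)$, and no further. For general $q$, the optimal uncoded run-time is $\Theta(1+(\log\log n)/q)$. Finally, for fixed $q$, positive $\epsilon$ and no deadline, we determine the number of transmissions per worker that uncoded computation requires, up to an additive constant.

**Index Terms**—Distributed computing, packet erasure channels, feedback, lower bounds

## I. Introduction

A distributed computation that waits for all of its subtasks is as slow as its slowest worker. Coded computation, introduced in [1], avoids this wait by making any sufficiently large set of results decodable. The authors of [2] studied it over links that erase packets, with each lost packet sent again. For $\Theta(n)$ inner products and $n$ workers, they showed that an MDS code of fixed rate has expected run-time $\Theta(1)$, whereas an even uncoded split needs $\Theta(\log n)$.

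Slow workers can also be handled without coding. MapReduce launches backup copies of late tasks [3], and the latency and cost of such policies are analyzed in [4]. In [5], the master repeatedly redistributes unfinished work, and the authors ask how run-time trades off against coordination. These methods apply to nonlinear tasks as well, but they let the master send explicit new assignments.

At the other extreme, the workers of [6], [7] go through replicated tasks in an order fixed in advance. The bounds in [7] concern worst-case numbers of results. The run-time lower bound in [6] reveals all delays to the scheduler. It thus amounts to the time needed for enough results to arrive, and does not separate uncoded from coded schemes.

### A. Motivation

A system with retransmissions lies between these extremes. A worker in [2] must learn whether its packet was lost, so every link already returns one bit per packet. One bit cannot name one of $\Theta(n)$ tasks. Still, the master can influence what a worker does next by withholding some acknowledgments.

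This leads to two questions about the comparison in [2]. How much of the $\Theta(\log n)$ gain can an uncoded scheme recover from this bit? Does any growing gain survive against all uncoded schemes? To our knowledge, neither has been answered.

### B. Contribution

We keep the exponential delays and independent erasures of [2], with a number of rows proportional to $n$. We allow replicated storage and one instantaneous, error-free $q$-ary reply per received packet.

For fixed $q$, we prove a lower bound for all adaptive and randomized uncoded schemes, and construct a scheme with polylogarithmic storage that meets it up to an additive $O(\log^* n)$. The optimum is a sum of iterated logarithms, and the two bounds agree on every fixed number of its terms. In particular, the uncoded run-time of [2] can be improved from $\Theta(\log n)$ to $\Theta(\log\log n)$ with the same one-bit feedback, and this is the limit.

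We then let $q$ grow. Uncoded computation attains the $\Theta(1)$ run-time of MDS coding exactly when $q=\Omega(\log\log n)$. Lastly, we take up the bandwidth constraint of [2]. For fixed $q$, $\epsilon>0$ and no deadline, we find the threshold on the number of transmissions per worker. For $q=2$ it is $\ln\ln n/\ln(2-\epsilon)+O(1)$.

Our construction borrows the idea of giving each unfinished item exponentially more resources in each of about $\log^* n$ stages. This idea comes from parallel hashing and load balancing; see [8] and its references. Short feedback messages that select entries of prearranged tables are used for random access in [9]. Our lower bound uses change of measure and a truncated second moment, both standard. Its main new step, Lemma 2, shows that feedback sent early cannot usefully prepare the workers for the rows that will be missing late.

### C. Organization and Notations

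Section II gives the model. Sections III and IV treat fixed and general $q$, Section V limits the number of transmissions, and Section VI concludes. The proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$, $\ell_0=n$ and $\ell_{j+1}=\ln\ell_j$. Throughout, $r=\log^* n$ is the least $j$ with $\ell_j\le1$, and
$$\Psi(n)=\sum_{j=2}^{r}\ell_j-r\ln r .\tag{1}$$
Since $\ell_{j+1}\le\ell_j/2$, we have $\sum_{i=j}^r\ell_i\le2\ell_j$, and $\Psi(n)\sim\ln\ln n$. A word $w$ has length $|w|$ and $\mathrm{wt}(w)$ nonzero symbols.

## II. Problem Statement

A master wants $\mathbf{Ax}$, where $\mathbf A$ has $m=\lceil Rn\rceil$ rows and $R\in(0,1]$. Each of $n$ workers stores some rows in advance, knows $\mathbf x$ at time $0$, and has a clock.

Worker $i$ needs time $X_i$ per inner product, where $X_i$ is exponential with rate $\mu_1$. Thus $j$ inner products take an exponential time with rate $\mu_1/j$, as in [2]. A worker may abandon a computation, and may transmit while it computes.

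Each worker sends one packet at a time over its own link. A packet holds a header and at most one inner product. A transmission lasts an exponential time with rate $\mu_2$ and is erased with probability $\epsilon\in[0,1)$. The $X_i$, the durations and the erasures are all independent. We put
$$\lambda=(1-\epsilon)\mu_2 .$$
The parameters $R,\mu_1,\mu_2,\epsilon$ are fixed as $n\to\infty$, and implied constants may depend on them.

When a transmission ends, its sender observes a symbol in $\{0,\dots,q-1\}$, where $q\ge2$. The symbol is $0$ if the packet was erased. Otherwise the master chooses it, using everything received so far. No other information reaches a worker. For $q=2$, the symbol $1$ is an acknowledgment, and a withheld acknowledgment looks the same as an erasure.

An *uncoded scheme* is a placement of rows together with causal, possibly randomized, strategies for the master and the workers. Its run-time $T$ is the first time at which the inner product of every row with $\mathbf x$ has arrived in some packet. Until its product arrives, a row is *missing*. We study
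$$T_q^*=\inf\mathbb E[T],$$
where the infimum is over all uncoded schemes, with no limit on storage.

*Remark 1:* Ordinary retransmission is the case in which the master always replies $1$. The uncoded scheme of [2] cuts the job into $n$ equal pieces, which corresponds to $R=1$ with rescaled $\mu_1,\mu_2,\epsilon$. We keep the task size fixed, and do not allow a task to be cut into ever shorter and faster packets.

## III. Latency Analysis for Fixed $q$

### A. Lower and Upper Bounds

The lower bound holds even with instantaneous computation and unlimited headers.

**Theorem 1.** There is a constant $C$, depending only on $R$, such that for $r\ge4$, $q\ge2$ and $z\ge0$, every uncoded scheme satisfies
$$\Pr\big[(q-1)\lambda T\le\Psi(n)-(C+z)r\big]\le e^{-z}+\frac{n^{1/16}}{\sqrt m}.\tag{2}$$
Consequently $(q-1)\lambda T_q^*\ge\Psi(n)-O(r)$, uniformly in $q$.

*Proof:* See Appendix A. ∎

**Theorem 2.** For every fixed $q\ge2$, there is an uncoded scheme with
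$$(q-1)\lambda\,\mathbb E[T]\le\Psi(n)+O(r).$$
Each worker stores $(\log n)^{O(1)}$ rows, starts $O(r^2)$ inner products, and uses headers of $O(\log n)$ bits.

*Proof:* See Appendix B. ∎

For fixed $q$, the two theorems give
$$T_q^*=\frac{\Psi(n)+O(\log^* n)}{(q-1)(1-\epsilon)\mu_2}.\tag{3}$$
The computation rate $\mu_1$ and the load $R$ affect only the error term.

### B. Interpretation of the Bounds

We explain informally where the terms of (3) come from.

In time $\tau$, the master chooses a Poisson number $N$ of a worker's symbols, with mean $\lambda\tau$. On average it can therefore steer the worker to $\mathbb E[q^N]=e^{(q-1)\lambda\tau}$ different words. Let each worker hold a table that maps words to random rows. A given row can then be requested from about $e^{(q-1)\lambda\tau}$ workers, and it stays missing with probability about $\exp(-e^{(q-1)\lambda\tau})$. This equals $1/n$ when $(q-1)\lambda\tau=\ell_2$. The mean of $q^N$ is dominated by links that happen to be fast, which is why the speed grows like $q-1$ and not like $\log q$.

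A worker can be steered to only one word, so its table should rarely contain two missing rows. The tables have polylogarithmic size, so the missing fraction must first be reduced to $1/\mathrm{polylog}\,n$. Doing this by the same method costs $\ell_3$, preparing that stage costs $\ell_4$, and so on.

Finally, the rows can be divided into $r$ classes with staggered schedules, so that nearly all workers are available to each class. This saves $\ln r$ in each of about $r$ stages, and the stagger costs $O(r)$ only once. Theorem 1 shows that no other device saves more than a further $O(r)$.

### C. Comparison with Coded Scheme

For $R<1$, the $(n,m)$ MDS scheme has $\mathbb E[T_{\rm MDS}]=\Theta(1)$ by [2, Sec. III-B]. This order is optimal for any scheme that needs $m$ packets, since their arrival takes expected time at least $m/(n\lambda)$. For fixed $q$, (3) gives
$$\frac{T_q^*}{\mathbb E[T_{\rm MDS}]}=\Theta(\log\log n).$$

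Our scheme uses both replicated storage and the freedom to withhold acknowledgments. Neither suffices alone.

**Proposition 1.** (a) If every worker stores at most $S$ rows, then every uncoded scheme has $\mathbb E[T]=\Omega((\log n)/S)$, uniformly in $q$. (b) If the master replies $1$ to every received packet, then every uncoded scheme has $\mathbb E[T]=\Omega(\sqrt{\log n})$.

*Proof:* See Appendix A-D. ∎

By (a), the logarithmic gain found in [2] does hold against all uncoded schemes with bounded storage.

## IV. Latency for General $q$

We now allow $q$ to depend on $n$.

**Theorem 3.** Uniformly over $q\ge2$,
$$T_q^*=\Theta\Big(1+\frac{\log\log n}{q}\Big).$$
The upper bound is attained with $n^{o(1)}$ rows per worker.

*Proof:* See Appendix C. ∎

Hence, for $R<1$, the gain of MDS coding stays bounded if and only if each reply has at least $\log_2\ln\ln n-O(1)$ bits. By comparison, naming a missing row takes about $\log_2 n$ bits.

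## V. Analysis under a Limited Number of Transmissions

As in [2, Sec. V], let each worker make at most $\gamma$ transmissions, and let $P_s$ be the probability that the computation ever finishes. Packets without an inner product count toward $\gamma$.

**Theorem 4.** Fix $q\ge2$ and $0<\epsilon<1$, and let $b=1+(q-1)(1-\epsilon)$. There is a constant $C$ such that the following hold as $n\to\infty$.

- If $\gamma\le\log_b\ln n-C$, then $P_s\to0$ for all uncoded schemes.
- If $\gamma\ge\log_b\ln n+C$, then $P_s\to1$ for some uncoded scheme.

*Proof:* See Appendix D. ∎

For $R<1$, the MDS scheme has $P_s\to1$ for any constant $\gamma$ with $1-\epsilon^\gamma>R$, by the law of large numbers. Coding thus reduces the required budget per worker by a factor $\Theta(\log\log n)$ as well. The lower-order terms of (3) are absent here because, without a deadline, a worker can wait until a late stage to spend its budget.

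## VI. Concluding Remarks

We determined how fast uncoded computation can be over packet erasure channels with exponential delays, replicated storage and a fixed reply alphabet. Using the acknowledgment bit to steer workers reduces the gain of MDS coding from $\Theta(\log n)$ to $\Theta(\log\log n)$, and the remaining gain cannot be removed without longer replies.

The results are asymptotic. We did not optimize constants, and the lower-order terms of (3) separate only for extremely large $n$. Delayed or noisy replies, other delay distributions, and the exact dependence on storage remain open.

## Appendix A: Proof of Theorem 1 and Proposition 1

### A. Poisson representation and censoring

In this appendix, time is measured in units of $1/\lambda$, and $\kappa=q-1\ge1$.

Give link $i$ independent Poisson processes $N_i$ and $N_i'$ of rates $1$ and $\epsilon/(1-\epsilon)$. A transmission ends at the next point of either process, and is received if that point belongs to $N_i$. By memorylessness, this reproduces the model. We condition on the data, the $X_i$, the $N_i'$ and all random choices of the scheme. Our bounds are uniform in these, and the run is now a deterministic function of $N_1,\dots,N_n$.

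Label each point of $N_i$ with the symbol returned at that moment, or with $0$ if the link is idle. The *record* of worker $i$ at time $s$ is the list of labeled points of $N_i$ before $s$. It determines all that the worker has observed. Hence the row in transit on link $i$ at time $s$ is a function $\phi_i(s,\rho)$ of $s$ and the record $\rho$. We leave $\phi_i$ undefined if no row is in transit or if $\rho$ cannot occur.

Let $I_{i,a}(s)$ indicate that row $a$ is in transit on link $i$ at time $s$, and put
$$\Lambda_{i,a}(t)=\int_0^tI_{i,a}(s)\,ds,\qquad\Lambda_a(t)=\sum_i\Lambda_{i,a}(t).$$
Row $a$ arrives exactly when some $N_i$ has a point $s$ with $I_{i,a}(s)=1$. Also, $\sum_aI_{i,a}(s)\le1$.

A *rule* $G$ consists of measurable functions $G_i(s)\in\{0,1\}$ of $s$ and of the points strictly before $s$. To *censor* by $G$, go through the points in time order and delete a point $s$ of $N_i$ if $G_i(s)=1$, evaluating $G$ on the points retained so far. The retained points of link $i$ have conditional intensity $1-G_i$.

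The likelihood of a point configuration is the product of the conditional intensities at its points, times the exponential of minus the total integrated intensity [10, Ch. 7]. So on $[0,t]$, the censored law has density
$$\mathcal E_G(t)=\exp\Big(\sum_i\int_0^tG_i\Big)\,\mathbf 1\{G_i(s)=0\text{ at every point }s\le t\text{ of every }N_i\}$$
with respect to the original law. In particular,
$$\mathbb E[\mathcal E_G(t)]=1,\qquad\mathcal E_G\,\mathcal E_{G'}=\mathcal E_{G+G'}\ \text{ if }G_iG_i'=0\text{ for all }i.\tag{4}$$
Thus the densities of two such disjoint rules are uncorrelated.

Let $\Pr_a$ and $\mathbb E_a$ refer to the run censored by $G_i=I_{i,a}$, and let $Z_a(t)$ be its density. In this run, row $a$ never arrives. Let $\widetilde\Pr$ and $\widetilde{\mathbb E}$ refer to choosing $a\in[m]$ uniformly and then drawing the run from $\Pr_a$.

### B. Two lemmas

**Lemma 1.** For all $t,K>0$,
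$$\Pr[T\le t]\le\widetilde\Pr[\Lambda_a(t)\ge K]+\sqrt{e^K/m}.$$

*Proof:* Let $V_a=\mathcal E_G(t)$ for the rule $G_i(s)=I_{i,a}(s)\mathbf 1\{\Lambda_a(s)<K\}$. Then $0\le V_a\le e^K$. By (4), the $V_a$ have mean $1$ and are uncorrelated. Their average $\bar V$ therefore satisfies $\mathbb E|\bar V-1|\le\sqrt{e^K/m}$.

On $\{\Lambda_a(t)<K\}$ we have $V_a=Z_a(t)$, which vanishes if $T\le t$. Hence
$$\mathbb E[V_a\mathbf 1\{T\le t\}]\le1-\mathbb E[Z_a(t)\mathbf 1\{\Lambda_a(t)<K\}]=\Pr\nolimits_a[\Lambda_a(t)\ge K].$$
Average over $a$ and use $\Pr[T\le t]\le\mathbb E[\bar V\mathbf 1\{T\le t\}]+\mathbb E|\bar V-1|$. ∎

The next lemma bounds the growth of $\Lambda_a$ after time $u$ by a quantity that does not depend on $u$, although the workers have been receiving feedback since time $0$.

**Lemma 2.** Let $u\ge0$ and $K,\tau>0$ satisfy $\kappa u+K\le\kappa\tau/2$. Then
$$\widetilde{\mathbb E}\big[(\Lambda_a(u+\tau)-\Lambda_a(u))\,\mathbf 1\{\Lambda_a(u)<K\}\big]\le\frac4R\,e^{\kappa\tau}.$$

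*Proof:* Put $t=u+\tau$. Since $n/m\le1/R$, it suffices to show for each worker $i$ that
$$Q_i:=\sum_a\mathbb E_a\big[(\Lambda_{i,a}(t)-\Lambda_{i,a}(u))\mathbf 1\{\Lambda_a(u)<K\}\big]\le4e^{\kappa\tau}.$$

*Step 1: rows reachable from one record.* Construct $\Pr_a$ by censoring, and condition on the run before $u$. Let $\rho$ be the record of worker $i$ at time $u$. Let $\xi$ be the points of $N_i$ in $(u,t]$ before censoring. They form a unit-rate Poisson process independent of the past, whatever $a$ is.

For $s\in(u,t]$, let $\mathcal R(\rho,s)$ be the set of rows $\phi_i(s,\rho')$, where $\rho'$ consists of $\rho$ followed by the points of $\xi\cap(u,s)$ with arbitrary labels. Put $p_a(\rho,s)=\Pr[a\in\mathcal R(\rho,s)]$, the probability being over $\xi$. Then
$$\sum_ap_a(\rho,s)\le\mathbb E\big[q^{|\xi\cap(u,s)|}\big]=e^{\kappa(s-u)}.\tag{5}$$

Up to and including the first deleted point of $\xi$, the actual record is one of the $\rho'$. If that point is $s$, then $a\in\mathcal R(\rho,s)$, and only time $t-s$ remains. Therefore
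$$\int_u^tI_{i,a}\le\int_u^t\mathbf 1\{a\in\mathcal R(\rho,s)\}\,ds+\sum_{s\in\xi}(t-s)\mathbf 1\{a\in\mathcal R(\rho,s)\}.$$
The set $\mathcal R(\rho,s)$ depends only on points before $s$, so the last sum has mean $\int_u^t(t-s)p_a(\rho,s)\,ds$. The conditional mean of the left side is thus at most
$$g_a(\rho):=\min\Big\{\tau,\ \int_u^t(1+t-s)\,p_a(\rho,s)\,ds\Big\}.\tag{6}$$
By (5) and $\int_0^\infty(1+v)e^{-\kappa v}dv\le2$, every record satisfies
$$\sum_ag_a(\rho)\le2e^{\kappa\tau},\qquad\sum_ag_a(\rho)^2\le2\tau e^{\kappa\tau}.\tag{7}$$
Write $\rho_i$ for the random record at time $u$. Returning to the original law, we get
$$Q_i\le\mathbb E\Big[\sum_aZ_a(u)\mathbf 1\{\Lambda_a(u)<K\}\,g_a(\rho_i)\Big].\tag{8}$$

*Step 2: no record favors the missing rows by much.* Condition on $N_i$. Let $W_a$ be the density at time $u$, for the other $n-1$ processes, of the rule
$$G_{i'}(s)=I_{i',a}(s)\mathbf 1\{\Lambda_a(s)<K\},\qquad i'\ne i.$$
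By (4), the $W_a$ conditionally have mean $1$ and are uncorrelated. They lie in $[0,e^K]$, so their variances are at most $e^K$.

On $\{\Lambda_a(u)<K\}$ we have $Z_a(u)\le e^{\Lambda_{i,a}(u)}W_a\le e^K$. The inequality $e^v\le1+ve^v$ then gives
$$Z_a(u)\mathbf 1\{\Lambda_a(u)<K\}\le W_a+\Lambda_{i,a}(u)e^K.$$

Given $N_i$, the record $\rho_i$ belongs to a fixed set $\mathcal H$ of at most $q^{N_i(u)}$ labelings, where $N_i(u)$ counts the points up to $u$. Since $\sum_a\Lambda_{i,a}(u)\le u$ and $g_a\le\tau$, the sum inside (8) is at most
$$2e^{\kappa\tau}+\max_{\rho\in\mathcal H}\Big|\sum_a(W_a-1)g_a(\rho)\Big|+u\tau e^K.$$
Bound the square of the maximum by the sum of squares over $\mathcal H$. By (7), its mean is at most
$$\mathbb E[q^{N_i(u)}]\,e^K\cdot2\tau e^{\kappa\tau}=2\tau e^{\kappa u+K+\kappa\tau}\le2\tau e^{3\kappa\tau/2}.$$
Also $ue^K\le e^{\kappa u+K}\le e^{\kappa\tau/2}$. Altogether,
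$$Q_i\le\big(2+\sqrt{2\tau}\,e^{-\tau/4}+\tau e^{-\tau/2}\big)e^{\kappa\tau}\le\Big(2+\frac2{\sqrt e}+\frac2e\Big)e^{\kappa\tau}<4e^{\kappa\tau}.\qquad∎$$

### C. Proof of Theorem 1

Take $C=\max\{50,\ln(64/R)\}$ and $\sigma=\ln r+C+z$. The threshold in (2) equals $\sum_{j=2}^r\ell_j-r\sigma$. If $\ell_2<2\sigma$, it is less than $4\sigma-r\sigma\le0$, and (2) is trivial.

Otherwise, let $j_0\ge2$ be the largest index with $\ell_{j_0}\ge2\sigma$. Then $\ell_{j_0}\ge100$, so $r\ge j_0+3$. Define
$$t_{j_0}=0,\qquad t_{j-1}=t_j+\frac{\ell_j-\sigma}{\kappa}\quad(j=j_0,\dots,2).$$
For these $j$ we have $\kappa t_j\le2\ell_{j+1}=2\ln\ell_j\le\ell_j/8$ and $\ell_j-\sigma\ge\ell_j/2$. So Lemma 2 applies with $u=t_j$, $K=\ell_j/8$ and $\tau=t_{j-1}-t_j$. As $\ell_{j-1}-\ell_j\ge\ell_{j-1}/2$, Markov's inequality gives
$$\widetilde\Pr\Big[\Lambda_a(t_j)<\frac{\ell_j}8,\ \Lambda_a(t_{j-1})\ge\frac{\ell_{j-1}}8\Big]\le\frac{(4/R)\,\ell_{j-1}e^{-\sigma}}{\ell_{j-1}/16}\le\frac{e^{-z}}r.$$
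Since $\Lambda_a(t_{j_0})=0$, summing over $j$ shows that $\widetilde\Pr[\Lambda_a(t_1)\ge\frac18\ln n]\le e^{-z}$. Lemma 1 then yields $\Pr[T\le t_1]\le e^{-z}+n^{1/16}/\sqrt m$.

Next, $\sum_{j>j_0}\ell_j\le2\ell_{j_0+1}<4\sigma$, so
$$\kappa t_1\ge\sum_{j=2}^r\ell_j-(j_0+3)\sigma\ge\sum_{j=2}^r\ell_j-r\sigma.$$
This proves (2). Integrating $\Pr[\kappa T>y]$ over $0\le y\le\Psi(n)-Cr$ gives $\kappa\,\mathbb E[T]\ge\Psi(n)-(C+1)r-o(1)$. ∎

### D. Proof of Proposition 1

By Lemma 1 with $K=\frac12\ln m$ and Markov's inequality,
$$\Pr[T\le t]\le\frac{2\,\widetilde{\mathbb E}[\Lambda_a(t)]}{\ln m}+m^{-1/4}.$$
In case (a), $\Lambda_a(t)$ is at most $t$ times the number of workers storing row $a$. Hence $\widetilde{\mathbb E}[\Lambda_a(t)]\le St/R$.

In case (b), the points of a record determine its labels, so the bound in (5) improves to $1$. Then (6) with $u=0$ gives $\widetilde{\mathbb E}[\Lambda_a(t)]\le(t+t^2/2)/R$.

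In each case, choose $t$ so that the bound on $\widetilde{\mathbb E}[\Lambda_a(t)]$ equals $\frac14\ln m$. Then $\mathbb E[T]\ge(\frac12-o(1))t$. ∎

## Appendix B: Proof of Theorem 2

We return to the original time unit and take $n$ large. An event is *overwhelming* if it fails with probability at most $\exp(-n^{\Omega(1)})$.

We use the bounded differences inequality [11]. If a function of $N$ independent variables changes by at most $\Delta$ when one variable changes, then it deviates from its mean by $z$ or more, in a given direction, with probability at most $\exp(-2z^2/(N\Delta^2))$.

### A. Random tables

Consider a class $\mathcal C$ of $m'$ rows, with missing set $M$ of size at most $\delta m'$, and a finite set $\mathcal W$ of words. Each participating worker has an independent, uniformly random table $f_i:\mathcal W\to\mathcal C$, known to the master. The worker is *engaged* if exactly one word $w$ has $f_i(w)\in M$. That word is its *target*.

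**Lemma 3.** Let $\delta|\mathcal W|\le\frac12$. Suppose that each of $n'$ specified participants, if engaged with target $w$, delivers $f_i(w)$ on an event of probability at least $\pi(w)$ that depends only on $w$ and its own link. The links are independent of each other and of the tables. Put
$$h=\frac{n'}{2m'}\sum_{w\in\mathcal W}\pi(w).$$
Then each row of $M$ stays missing with probability at most $e^{-h}$. With overwhelming probability, at most $m'e^{-h}+n^{2/3}$ rows of $M$ stay missing and at most $n\delta|\mathcal W|+n^{2/3}$ workers are engaged.

*Proof:* Fix $a\in M$. A participant has target $w$ with $f_i(w)=a$ with probability at least $(1-\delta|\mathcal W|)/m'\ge1/(2m')$. These events are disjoint for different $w$. So the specified workers deliver $a$ independently, each with probability at least $h/n'$, which gives the first claim.

Each participant is engaged with probability at most $\delta|\mathcal W|$. If we count only the deliveries described in the lemma, one worker changes each of the two counts by at most $1$. The bounded differences inequality gives the second claim. ∎

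### B. Building blocks

All workers transmit without pause, sending empty packets when they have nothing to report. The end times on each link then form a Poisson process of rate $\mu_2$ with independent erasure marks. The master replies $0$ unless stated otherwise. All tables and random rows are drawn in advance, and each worker stores the rows it may need.

*Delivery window.* A window has length $2\theta$, where $\theta\le1$. In its first half, a worker computes one row, and gives up if it does not finish. It puts the result in every packet that it starts in the second half.

Call worker $i$ *fast* if $X_i\le\theta$. A fast worker delivers its row if at least two transmissions end in the second half and the second of them is not erased. This has probability at least
$$\tfrac12(1-\epsilon)e^{-\mu_2}(\mu_2\theta)^2.\tag{9}$$
Let $\alpha=(1-e^{-\mu_1})/4$, so that $\Pr[X_i\le\theta]\ge4\alpha\theta$. We use only values $\theta=n^{-o(1)}$. With overwhelming probability, there are at least $2\alpha\theta n$ fast workers for each value used. We condition on such $X_i$.

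*Warm-up.* In each of $L$ consecutive windows with $\theta=1$, every worker attempts a fresh uniformly random row. By (9), each row stays missing with probability $e^{-\Omega(L)}$. Apply bounded differences to the $nL$ worker-window pairs. For $1\le g=o(\ln n)$, it follows that $L=O(g)$ windows reduce the missing fraction of any fixed class of $n^{1-o(1)}$ rows to at most $e^{-g}$, with overwhelming probability.

*Round.* A round has a class $\mathcal C$, its own tables, and a listening interval $(u,u+\tau]$ followed by a delivery window. Put
$$y=(q-1)\lambda\tau,\qquad b=1+(q-1)(1-\epsilon),$$
and assume $y\ge1$. Let $\mathcal W$ consist of all words of length at most $2b\mu_2\tau$. Since $b\mu_2\tau\le2y/(1-\epsilon)$,
$$|\mathcal W|\le q^{\beta y},\qquad\beta=\frac5{1-\epsilon}.\tag{10}$$

At time $u$, the master uses the current missing set to find the engaged participants. During the listening interval, it answers the $k$th transmission of an engaged worker with the $k$th symbol of its target, if that packet is received. It knows $k$ because each header reports the number of symbols collected so far in each round, capped at the maximum word length.

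At time $u+\tau$, every worker reads the word $w$ formed by its symbols in the interval. If $w\in\mathcal W$, it attempts row $f_i(w)$ in the delivery window. A worker need not know whether it is engaged.

An engaged worker reads its target $w$ if exactly $|w|$ transmissions end in the interval and none is erased at a nonzero position of $w$. This has probability
$$p(w)=e^{-\mu_2\tau}\frac{(\mu_2\tau)^{|w|}}{|w|!}(1-\epsilon)^{\mathrm{wt}(w)}.$$
The sum of $(1-\epsilon)^{\mathrm{wt}(w)}$ over words of length $k$ is $b^k$, and $(b-1)\mu_2\tau=y$. By Markov's inequality,
$$\sum_{w\in\mathcal W}p(w)=e^{y}\Pr[\mathrm{Poisson}(b\mu_2\tau)\le2b\mu_2\tau]\ge\tfrac12e^y.$$

The tables of the round and the links after $u$ are independent of the history up to $u$. The listening interval and the window are disjoint, so we may take $\pi(w)$ to be $p(w)$ times (9). Suppose that $\delta|\mathcal W|\le\frac12$ and that at least $\alpha\theta n$ fast workers participate. Then Lemma 3 applies, conditionally on the history, with
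$$h\ge c\,\theta^3e^y\,\frac n{m'},\tag{11}$$
where $c\in(0,1]$ depends only on $\mu_1,\mu_2,\epsilon$.

*Fallback.* After the schedule ends, worker $a$ computes row $a$ and sends it repeatedly, for each $a\in[m]$. The time $F$ that this takes is a maximum of $m$ variables with bounded second moments, so $\mathbb E[F^2]=O(n)$. If the schedule leaves some row missing with probability $O(n^{-2})$, then the fallback adds $o(1)$ to $\mathbb E[T]$, by the Cauchy–Schwarz inequality.

### C. The schedule

Let $\kappa=q-1$, $\theta=1$ and $D=2\kappa\lambda+3$. Let $j_0$ be the largest index with $\ell_{j_0-1}\ge Dr$. For large $n$ we have $2\le j_0<r$ and
$$1+\ln r\le\ell_{j_0}<Dr.\tag{12}$$
Choose a constant $B\ge4$ such that
$$\beta\,(1+\ln(4B/c))\ln q\le B/2,\qquad e^{-B/2}\le\alpha/2.\tag{13}$$

Divide the rows into $r$ classes of nearly equal size, so that $n/m'\ge r/2$ for each class. Run the warm-up with $g=B\ell_{j_0}$. It ends at a time $u_{j_0}=O(r)$. For $j=j_0,\dots,2$, put
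$$y_j=\ell_j-\ln r+\ln\frac{4B}c,\qquad\tau_j=\frac{y_j}{\kappa\lambda},\qquad u_{j-1}=u_j+\tau_j+2.$$
By (12), $y_j\ge1$.

For $v\in[r]$, round $(j,v)$ serves class $v$, starts at $u_j+2v$, and listens for time $\tau_j$. It ends at $u_{j-1}+2v$, when the next round of that class starts. Order the rounds by starting time, breaking ties arbitrarily. The participants of a round are the workers that were not engaged in any earlier round. Thus the master never has two targets for one worker, although listening intervals overlap.

The delivery windows do not overlap. Those with index $j$ tile $(u_{j-1},u_{j-1}+2r]$. For $j<j_0$ we have $y_j\ge Dr-\ln r\ge2\kappa\lambda r$, so $\tau_j\ge2r$ and these intervals are disjoint.

We show by induction along the order of the rounds that, with overwhelming probability, each round $(j,v)$ starts with

1. a missing fraction of at most $\delta_j=e^{-B\ell_j}$ in class $v$, and
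2. at most $\alpha n$ previously engaged workers.

The warm-up gives condition 1 for $j=j_0$. Suppose that both conditions hold at the start of round $(j,v)$. By (10) and (13), $|\mathcal W|\le e^{B\ell_j/2}$. With (12), this gives
$$\delta_j|\mathcal W|\le e^{-B\ell_j/2}\le\frac\alpha{2r^2}.$$
At least $\alpha n$ fast workers participate, so (11) gives
$$h\ge c\,e^{y_j}\,r/2=2B\ell_{j-1}.$$

By Lemma 3, the round engages at most $\alpha n/(2r^2)+n^{2/3}$ workers. There are at most $r^2$ rounds, so condition 2 persists. For $j\ge3$, the round leaves a missing fraction of at most
$$e^{-2B\ell_{j-1}}+n^{2/3}/m'\le e^{-B\ell_{j-1}},$$
because $(\ln n)^{-B}\le e^{-B\ell_{j-1}}\le\frac12$. This is condition 1 for round $(j-1,v)$. Each application of Lemma 3 is conditional on the history at the start of its round, so a union bound completes the induction.

In the rounds with $j=2$, each row stays missing with probability at most $e^{-2B\ell_1}\le n^{-8}$. The schedule therefore fails with probability $O(n^{-2})$. It ends at time
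$$u_1+2r=\frac1{\kappa\lambda}\sum_{j=2}^{j_0}(\ell_j-\ln r)+O(r)\le\frac{\Psi(n)+(r-j_0+1)\ln r}{\kappa\lambda}+O(r).$$
By (12), $r-j_0\le\log^*(Dr)$, so $(r-j_0+1)\ln r=O(r)$. This proves the bound on $\mathbb E[T]$.

Each worker holds at most $r^2$ tables of size at most $(\ln n)^{B/2}$, and $O(r)$ other rows. It starts at most one inner product per window and one in the fallback. A header holds a row index and at most $r^2$ counters with values $O(\ln\ln n)$. The remaining claims follow. ∎

## Appendix C: Proof of Theorem 3

### A. Lower bound

The master needs $m$ packets, and packets arrive at total rate at most $n\lambda$. Hence $T_q^*\ge R/\lambda$. Theorem 1 gives $T_q^*\ge(1-o(1))\ln\ln n/((q-1)\lambda)$, uniformly in $q$. The larger of these two bounds has the required order.

### B. Upper bound

We use the building blocks of Appendix B with a single class containing all rows. The constants $\beta$ and $c$ do not depend on $q$. Fix an integer $y_0\ge2$ such that, for all $y\ge y_0$,
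$$y^{2\beta y}\le\tfrac12e^{y^2},\qquad c\,y^{-3}e^y\ge\max\{8y^2,\,3e^{y/2}\}.\tag{14}$$

A warm-up of length $O(1)$ reduces the missing fraction to $e^{-y_0^2}$. We then run consecutive rounds for $y=y_0,2y_0,4y_0,\dots$, ending with the first $y\ge2\ln\ln n$. All workers participate in every round. Round $y$ uses only $q_y=\min\{q,y^2\}$ symbols, with
$$\tau=\frac y{(q_y-1)\lambda},\qquad\theta=\frac1y.$$

Suppose that round $y$ starts with a missing fraction of at most $\delta=e^{-y^2}$. By (10) and (14), $\delta|\mathcal W|\le\frac12$. By (11) and (14), $h\ge8y^2$. Since $y=O(\ln\ln n)$, with overwhelming probability the round leaves a missing fraction of at most
$$e^{-8y^2}+n^{2/3}/m\le e^{-(2y)^2},$$
as the next round requires. In the last round, $h\ge3e^{y/2}\ge3\ln n$. So the schedule fails with probability $O(n^{-2})$, and the fallback costs $o(1)$.

Because $1/(q_y-1)\le2/y^2+2/q$, the total length is
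$$O(1)+\sum_yO\Big(\frac1y+\frac yq\Big)=O\Big(1+\frac{\ln\ln n}q\Big).$$
The tables have total size $\exp(O((\ln\ln n)^2))=n^{o(1)}$ per worker. ∎

## Appendix D: Proof of Theorem 4

### A. Lower bound

Index the durations and erasure indicators by worker and transmission number, and condition on everything except the erasure indicators. After worker $i$ has observed a word $w$ with $|w|<\gamma$, the row in its next packet, if any, is a function $\phi_i(w)$.

Call $(i,w)$ *open* if the transmissions of worker $i$ at the nonzero positions of $w$, and at position $|w|+1$, are not erased. This has probability $p_w=(1-\epsilon)^{\mathrm{wt}(w)+1}\le1-\epsilon$, and
$$\sum_{|w|<\gamma}p_w=(1-\epsilon)\frac{b^\gamma-1}{b-1}\le b^\gamma.$$
Row $a$ can arrive only if some open pair has $\phi_i(w)=a$. Let $U$ be the number of rows with no such pair, so that $P_s\le\Pr[U=0]$.

By Harris's inequality [12], increasing events of independent Bernoulli variables are positively correlated. The event that a pair is not open is increasing in the erasure indicators. Since $1-p\ge e^{-p/\epsilon}$ for $0\le p\le1-\epsilon$, row $a$ is counted in $U$ with probability at least
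$$\exp\Big(-\frac1\epsilon\sum_{(i,w):\,\phi_i(w)=a}p_w\Big).$$
Jensen's inequality now gives $\mathbb E[U]\ge m\exp(-b^\gamma/(\epsilon R))$. Choose $C$ with $b^{-C}\le\epsilon R/4$. Then $\mathbb E[U]\ge mn^{-1/4}$.

Changing the erasure indicators of one worker changes $U$ by at most $q^\gamma=(\ln n)^{O(1)}$. By bounded differences,
$$\Pr[U=0]\le\exp\Big(-\frac{2m^2}{n^{3/2}q^{2\gamma}}\Big)\to0.$$

### B. Upper bound

We may assume $\gamma=\lceil\log_b\ln n+C\rceil$. Form three groups of $\lfloor n/3\rfloor$ workers, which start at times $0$, $n$ and $2n$. With probability $1-o(1)$, every worker can complete $\gamma$ computations and $\gamma$ transmissions within time $n$. We condition on such delays, which does not affect the erasures. Put $c_1=(1-\epsilon)/8$.

Each worker of the first group sends $\gamma$ independent, uniformly random rows. A row stays missing with probability at most $e^{-2c_1\gamma}$. By bounded differences, the missing fraction is at most $e^{-c_1\gamma}$ with overwhelming probability.

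The other two groups use random tables on $\mathcal W=\{0,\dots,q-1\}^L$, with all rows as the class. A worker sends $L$ numbered empty packets, and the master spells the target if the worker is engaged. The worker then sends, once, the row indexed by the word it observed. We may take $\pi(w)=(1-\epsilon)^{\mathrm{wt}(w)+1}$, so Lemma 3 gives $h\ge c_1b^L$ whenever $\delta q^L\le\frac12$.

For the second group, take $L=\lfloor c_1\gamma/(2\ln q)\rfloor<\gamma$. Then $\delta q^L\le e^{-c_1\gamma/2}\le\frac12$. Since $b^L/\gamma\to\infty$, with overwhelming probability the missing fraction falls to at most
$$\exp(-c_1b^L)+n^{2/3}/m\le q^{-\gamma}.$$

For the third group, take $L=\gamma-1$. Then $\delta q^L\le1/q\le\frac12$, and $h\ge c_1b^{C-1}\ln n\ge2\ln n$ if $C$ is large enough. A union bound over the rows gives $P_s\to1$. ∎
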